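\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{Facility Location with Ordinal Preferences:\\
The Price of a Small Additive Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of a Small Additive Penalty}
\institute{}
\maketitle

\begin{abstract}
We study the additive model of facility location games with ordinal preferences,
proposed by Chan, Li and Wang. Two facilities are built on $[0,1]$, and an agent who
uses her second choice pays a penalty $\alpha\in(0,1]$ on top of her distance. They left
open the design of good strategyproof mechanisms for the cost objectives. We prove that,
when locations are private, the best approximation ratio of a deterministic strategyproof
mechanism is $\Theta(1/\alpha)$ for both the maximum and the total cost, for every number
$n\ge4$ of agents. No anonymity is assumed. Thus the ratio for the maximum cost diverges
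as $\alpha\to0$, although it is $2$ at $\alpha=0$. The lower bound needs both determinism
and private locations. When only preferences are private, we give deterministic
mechanisms with ratios $2$ and $5$ for the two objectives. When both locations and
preferences are private, we give randomized mechanisms, strategyproof in expectation,
with ratios $8$ and $6$.
\keywords{Facility location \and Mechanism design \and Lower bounds.}
\end{abstract}

\section{Introduction}

In the standard two-facility game, agents report their locations on a line, a mechanism
builds two identical facilities, and each agent pays her distance to the closer one. The
maximum cost objective is well understood in this game. Building at the two extreme
reports is strategyproof and $2$-approximate, and no deterministic strategyproof mechanism
does better \cite{PT}.

Chan, Li and Wang \cite{CLW} let each agent rank the facilities. In their main model, the
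distance to the second choice is multiplied by a constant, and approximation guarantees
carry over from the standard game at the loss of that constant. They also propose an
\emph{additive} model, in which the second choice costs an extra $\alpha$
\cite[Section~5.2]{CLW}. For this model they observe that ignoring the preferences gives
an unbounded ratio for the cost objectives. They also note that building each facility at
the median of its supporters is strategyproof with private locations, but performs badly
for small $\alpha$. They leave good mechanisms for the cost objectives as an open problem.

\smallskip\noindent\textbf{Motivation.}
An additive penalty describes a loss that does not depend on the length of the trip, such
as the surcharge at a clinic outside a patient's insurance network. When the penalty is
small, the facilities are nearly interchangeable, and it is wasteful to plan each of them
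for its own supporters alone. One would therefore expect a mechanism that approaches the
guarantees of the standard game as $\alpha\to0$. We show that, with private locations, no
deterministic strategyproof mechanism does so.

\smallskip\noindent\textbf{Our Contribution.}
Our main result (Theorem~\ref{thm:main}) concerns private locations and public
preferences. If each facility is the first choice of at least two agents, then every
deterministic strategyproof mechanism has ratio at least
\[
\frac1{15\alpha}-\frac23
\]
for the maximum cost. Planning the two facilities separately achieves
$\max\{2,\frac1{2\alpha}\}$, so this is tight up to a constant factor. It follows that on
the whole real line no such mechanism has a bounded ratio, for any positive penalty.

For the total cost we prove a lower bound of $\Omega(1/\alpha)$ for every $n\ge4$, and of
$\frac1{2\alpha}$ for $n\ge2+\frac1{2\alpha}$. The separate medians discussed in
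\cite{CLW} have ratio at most $1/\alpha$. Hence, for large $n$, no deterministic
strategyproof mechanism improves on their ratio by more than a factor of $2$.

We complement these bounds with mechanisms whose ratios are independent of $n$ and
$\alpha$, when locations are public or randomization is allowed. Table~\ref{tab} lists
the results. They answer the question of \cite{CLW} for two facilities, up to constant
factors, in both of its information settings.

\begin{table}[htbp]
\centering
\caption{Upper bounds (UB) and lower bounds (LB) for two facilities in the additive model.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Setting & Maximum cost & Total cost\\
\hline
Private preferences, & UB: $2$ & UB: $5$\\
deterministic & LB: $\frac32$ \ ($\alpha\le\frac16$) & \\
\hline
Private locations, & UB: $\max\{2,\frac1{2\alpha}\}$ & UB: $\frac1\alpha$\\
deterministic & LB: $\frac1{15\alpha}-\frac23$ \ ($n\ge4$)
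 & LB: $\frac1{2\alpha}$ \ ($n\ge2+\frac1{2\alpha}$)\\
\hline
Both private, randomized & UB: $8$ & UB: $6$\\
\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is \cite{CLW}. It has an extended journal version \cite{CGLWZ}; we have
worked from the arXiv version only. We know of no earlier nonconstant lower bound in the
additive model for mechanisms that may use the preferences.

For the standard game, Fotakis and Tzamos \cite{FT} characterize the deterministic
strategyproof mechanisms with bounded ratio, and deduce the tight bound $n-2$ for the
total cost when $n\ge5$. They also rule out bounded ratios for two facilities on a star,
and for anonymous mechanisms with three or more facilities on a line. Our
Lemma~\ref{lem:threshold} is modelled on their threshold lemmas, which build on Moulin's
generalized medians \cite{Moulin}. Their characterization does not apply directly to our
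setting, where the labels of the facilities matter and a profile with two locations need
not be served exactly. Lu \emph{et al.} \cite{LSWZ} introduce the randomized,
$4$-approximate Proportional Mechanism, whose design and analysis we adapt in
Section~\ref{sec:ext}. Ma and Peng \cite{MP} improve the ratio to $11/3$ in Euclidean
spaces.

Ma \emph{et al.} \cite{MXBK} add to the distance an entrance fee that depends on the
facility's location and is the same for all agents. There the deterministic ratio for the
maximum cost remains at most $3$ for two facilities, in contrast to our lower bound. In
the optional preference model of Yuan \emph{et al.} \cite{Yuan}, an agent accepts one
facility or both. Li \emph{et al.} \cite{LLYZ} obtain a constant ratio in that model by
choosing two sites from the public locations and then assigning the facilities to the
sites. We borrow this idea in Section~\ref{sec:pref}.

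\section{Preliminaries}

Each agent $i\in N=\{1,\dots,n\}$ has a location $x_i\in[0,1]$ and a \emph{type}
$\sigma_i\in\{1,2\}$, the index of her first choice among the facilities $F_1,F_2$. A
mechanism maps the reported profile to a solution $\mathbf y=\langle y_1,y_2\rangle$,
which puts $F_j$ at $y_j$. It may depend on $n$, on the penalty, and on all public
information.

\smallskip\noindent\textbf{Additive model.}
Given a penalty $\alpha\in(0,1]$, the cost of agent $i$ is
\[
c_i(\mathbf y)=\min\{\,|x_i-y_{\sigma_i}|,\ |x_i-y_{3-\sigma_i}|+\alpha\,\}.
\]
She \emph{uses} a facility whose term attains the minimum. In particular, an agent who
pays less than $\alpha$ uses her first choice. The objectives are the total cost
$SC(\mathbf y)=\sum_i c_i(\mathbf y)$ and the maximum cost
$BC(\mathbf y)=\max_i c_i(\mathbf y)$. We write $OPT$ for the optimal value of the
objective under discussion.

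A mechanism is \emph{$r$-approximate} if its objective value is at most $r\cdot OPT$ on
every profile. It is \emph{strategyproof} (SP) if no agent can lower her cost by
misreporting her private information, whatever the others report. For randomized
mechanisms, both definitions refer to expected values. Mechanisms are deterministic
except in Section~\ref{sec:rand}.

For example, let $\alpha\le\frac12$, and put one agent of each type at $0$ and one of
each type at $1$. The solution $\langle0,1\rangle$ has maximum cost $\alpha$, whereas
sending every agent to her first choice costs some agent at least $\frac12$.

We use three elementary facts. The first is the partial group strategyproofness of
\cite{LSWZ}.

\begin{proposition}\label{prop}
Let $f$ be a deterministic SP mechanism for private locations.
\begin{enumerate}
\item[(i)] Agents with a common type and a common location cannot lower their cost by a
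joint misreport.
\item[(ii)] If $f$ puts the first choice of an agent at $p\in[0,1]$, then it still does so
when her report is changed to $p$.
\item[(iii)] If both types occur and $f$ has a bounded ratio for either objective, then
$f$ is \emph{unanimous}: it returns $\langle s,t\rangle$ whenever all agents of type $1$
are at $s$ and all agents of type $2$ are at $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), change the reports one at a time. The agents have the same cost function, and no
step lowers it. For (ii), an agent at $p$ can pay $0$ by making the old report, so she
pays $0$ when truthful. For (iii), $\langle s,t\rangle$ is the only solution of cost $0$.
\qed
\end{proof}

Section~\ref{sec:pref} treats private preferences. Section~\ref{sec:loc} treats private
locations and contains the main result. Section~\ref{sec:ext} considers randomization and
more facilities.

\section{Unknown Preferences}\label{sec:pref}

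In this section the locations are public and the types are private.

\subsection{Maximum Cost}

Let $lt$ and $rt$ be the extreme locations, and let $cen=(lt+rt)/2$. Let $lb$ be the
largest location that is at most $cen$, and $rb$ the smallest that is at least $cen$. We
combine Mechanisms~1 and~2 of \cite{CLW}, the former of which comes from \cite{PT}.

\begin{mechanism}\label{m:prefmax}
If $rt-lt\le2\alpha$, put each $F_j$ midway between the extreme agents of type $j$ (at
$cen$ if there are none). Otherwise, put the first choice of a fixed leftmost agent at
$(lt+lb)/2$, and the other facility at $(rb+rt)/2$.
\end{mechanism}

\begin{theorem}
With private preferences, Mechanism~\ref{m:prefmax} is SP and $2$-approximate for the
maximum cost.
\end{theorem}
\begin{proof}
The reports do not affect which case applies. Note that if $OPT<\alpha$, then the agents
of each type lie in an interval of length $2\,OPT$.

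\textbf{Case 1.} $rt-lt\le2\alpha$. A truthful agent is within $\alpha$ of her first
choice. A lie does not bring that facility closer, and the other one costs her at least
$\alpha$. So the mechanism is SP. It is optimal if $OPT\ge\alpha$, and by the note above
it is also optimal if $OPT<\alpha$.

\textbf{Case 2.} $rt-lt>2\alpha$. Only the fixed agent has any influence, and the truth
puts her first choice at the closer site. So the mechanism is SP.

Among any three agents, two use the same optimal facility. Hence $lb-lt$ and $rt-rb$ are
at most $2\,OPT$, and every agent is within $OPT$ of a site. If $OPT\ge\alpha$, she pays
at most $OPT+\alpha\le2\,OPT$. If $OPT<\alpha$, the two extreme agents have different
types. One type and its facility then lie in $[lt,lt+2\,OPT]$, and the other type and its
facility lie in $[rt-2\,OPT,rt]$.
\qed
\end{proof}

The next bound adapts the instance of \cite[Theorem~2]{CLW}.

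\begin{theorem}
With private preferences and $\alpha\le\frac16$, no deterministic SP mechanism has ratio
less than $\frac32$ for the maximum cost.
\end{theorem}
\begin{proof}
Suppose one does. Let $\mathbf x=(0,\alpha,1-2\alpha,1)$ and $\sigma_3=\sigma_4=2$, and
let $(\sigma_1,\sigma_2)$ be $(1,1)$, $(1,2)$ or $(2,1)$. In each profile, $y_2=1-\alpha$
and a suitable $y_1\in\{0,\alpha\}$ give maximum cost at most $\alpha$. So under the
mechanism every agent pays less than $3\alpha/2$.

One of agents $3$ and $4$ is at distance at least $\alpha$ from $F_1$ and must use $F_2$.
Thus $y_2>1-7\alpha/2\ge5\alpha/2$, and agents $1$ and $2$ use $F_1$. If one of them has
type $2$, her distance to $F_1$ is therefore less than $\alpha/2$. In the profile $(1,1)$,
one of them pays at least $\alpha/2$, and she gains by reporting type $2$.
\qed
\end{proof}

\subsection{Total Cost}

Choose sites $s,t$ that minimize $M=\sum_i\min\{|x_i-s|,|x_i-t|\}$, and assign each agent
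to a nearest site. Break all ties without using the types. Let $n_s$ and $n_t$ count the
agents assigned to $s$ and $t$, and name the sites so that $n_s\ge n_t$. Let $p_j$ and
$q_j$ count the agents assigned to $s$ and $t$, respectively, who report type $j$. Put
$d=|s-t|$ and $T=d\,n_t/\alpha$.

\begin{mechanism}\label{m:prefsum}
Distinguish three cases.
\begin{enumerate}
\item[(a)] If $d\le\alpha$, put each $F_j$ at $s$ if $p_j\ge q_j$, and at $t$ otherwise.
\item[(b)] If $d>\alpha$ and $n_s\le3T$, return $\langle s,t\rangle$ if
$p_2+q_1\le p_1+q_2$, and $\langle t,s\rangle$ otherwise.
\item[(c)] If $d>\alpha$ and $n_s>3T$, put each $F_j$ at $s$ if $p_j>T$, and at $t$
otherwise.
\end{enumerate}
\end{mechanism}

\begin{theorem}
With private preferences, Mechanism~\ref{m:prefsum} is SP and $5$-approximate for the
total cost.
\end{theorem}
\begin{proof}
The reports do not affect which case applies. An agent whose first choice is at her own
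site has her least cost over $\{s,t\}^2$, so consider any other agent. In (a), her cost is
always the distance to her first choice, and a lie does not move that facility. In (b), a
lie adds support to the solution already chosen. In (c), she has no influence unless she
is assigned to $s$. If she is, then her second choice is already at $s$, and a lie changes
nothing. So the mechanism is SP.

Let $V(\mathbf y)$ be the total cost after moving every agent to her site. Then
$|V(\mathbf y)-SC(\mathbf y)|\le M\le OPT$ for all $\mathbf y$. Moving each facility to a
median of its users shows that $V$ has a minimizer in $\{s,t\}^2$. We claim that the
output $\mathbf y$ satisfies $V(\mathbf y)\le2\min V$.

In (a), the output minimizes $V$. If $d>\alpha$, then $n_t\le T$ and
\[
V(s,s)=\alpha T\le V(t,t),\quad V(s,t)=\alpha(p_2+q_1),\quad V(t,s)=\alpha(p_1+q_2).
\]
In (b), the output is the better of the last two solutions, and its value is at most
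$\alpha(n_s+n_t)/2\le2\alpha T$. In (c), if $p_1,p_2>T$, then the output
$\langle s,s\rangle$ minimizes $V$. Otherwise, say $p_2\le T$, so that $p_1>2T$. The
output is $\langle s,t\rangle$, and $V(s,t)\le2\alpha T\le V(t,s)$. This proves the claim.
Hence $SC(\mathbf y)\le M+2(OPT+M)\le5\,OPT$.
\qed
\end{proof}

\section{Unknown Locations}\label{sec:loc}

In this section the types are public and the locations are private. The lower bounds hold
even if the mechanism may build outside $[0,1]$.

\subsection{Total Cost}

We start with the rule discussed in \cite{CLW}.

\begin{mechanism}\label{m:median}
Put each $F_j$ at the lower median of the agents of type $j$ (at $\frac12$ if there are
none).
\end{mechanism}

\begin{theorem}\label{thm:median}
With private locations, Mechanism~\ref{m:median} is SP and $\frac1\alpha$-approximate for
the total cost.
\end{theorem}
\begin{proof}
An agent can neither bring her first choice closer nor move her second choice. Let
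$\mathbf y^*$ be optimal. Under $\mathbf y^*$, each agent $i$ uses her first choice or
pays at least $\alpha$, so $|x_i-y^*_{\sigma_i}|\le c_i(\mathbf y^*)/\alpha$. The medians
minimize $\sum_i|x_i-y_{\sigma_i}|$, which is an upper bound on the total cost.
\qed
\end{proof}

Both of our lower bounds start from the next lemma. Two agents of the same type at
distance less than $\alpha$ face a one-facility game. The lemma shows that much of the
median structure of that game persists at all distances.

\begin{lemma}\label{lem:threshold}
Let $f$ be deterministic, SP and unanimous. Suppose that there are exactly two agents of
type $2$, and that all agents of type $1$ report $s$. Let $q(u,v)$ be the location of
$F_2$ when the first agent of type $2$ reports $u$ and the second reports $v$. There is a
unique $\mu_2(s)\in[0,1]$ such that, for all $u\le v$,
\[
q(u,v)=u\ \text{ if }\ \mu_2(s)\le u,\qquad q(u,v)=v\ \text{ if }\ v\le\mu_2(s).
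\]
\end{lemma}
\begin{proof}
All reports below lie in $[0,1]$. By unanimity, $q(u,u)=u$. If $u\le v<u+\alpha$, each of
the two agents can copy the other's report, so she pays at most $v-u<\alpha$. Thus both
use $F_2$, and
\begin{equation}\label{eq:between}
q(u,v)\in[u,v]\qquad\text{for }u\le v<u+\alpha.
\end{equation}
Let $Z_v=\{u\in[0,v]:q(u,v)=u\}$. This set contains $v$. It is closed, because at a limit
point the first agent can obtain arbitrarily small costs and hence pays $0$. By
Proposition~\ref{prop}(ii), it contains every value of $q(\cdot,v)$ that lies in $[0,v]$.

Call $u$ \emph{low} if $q(u,v)=u$ for some $v\in(u,u+\alpha)$. Call $v$ \emph{high} if
$q(u,v)=v$ for some $u\in(v-\alpha,v)$.

\textbf{Step 1.} \emph{If $u<v<u+\alpha$ and $q(u,v)=u$, then $q(u',v')=u'$ whenever
$u\le u'\le v'\le v$.}
First, $q(u,v')=u$. Otherwise, by \eqref{eq:between}, the second agent at $v$ gains by
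reporting $v'$. So $u,v'\in Z_{v'}$. Suppose that $Z_{v'}$ has a gap
$(u_0,u_1)\subseteq[u,v']$ with $u_0,u_1\in Z_{v'}$. For $u'$ slightly above $u_0$,
\eqref{eq:between} gives $q(u',v')\ge u_1$, and the first agent gains by reporting $u_0$.
Hence there is no gap. Symmetrically, if $q(u,v)=v$, then $q(u',v')=v'$ on the same range.

\textbf{Step 2.} \emph{If $u$ is low, then $q(u,\cdot)$ takes no value in
$(u,u+\alpha)\cap[0,1]$, and every point of $[u,1)$ is low.}
If $h$ were such a value, then $q(u,h)=h$ by Proposition~\ref{prop}(ii). For $v'$ slightly
above $u$, Step~1 would give both $q(u,v')=v'$ and $q(u,v')=u$, which is impossible. Now
\eqref{eq:between} gives $q(u,v)=u$ for all $v\in[u,u+\alpha)$. By Step~1, every point of
$[u,u+\alpha)\cap[0,1)$ is low, and we iterate.

\textbf{Step 3.} \emph{If $u$ is low, then $q(u,v)=u$ for all $v\ge u$.}
Otherwise $u_1=\min(Z_v\cap[u,v])$ exceeds $u$. Take $u'$ with
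$0<u_1-u'<\min\{\alpha,(u_1-u)/2\}$. At $(u',v)$ the first agent can report $u_1$, so she
pays at most $u_1-u'<\alpha$. Thus $q(u',v)\in[u,u_1]$, and hence $q(u',v)=u_1$. As $u'$
is low, this contradicts Step~2. Symmetrically, if $v$ is high, then $q(u,v)=v$ for all
$u\le v$.

Let $\mu$ be the infimum of the low points, or $1$ if there are none. Steps~2 and~3 and
the closedness of $Z_v$ give $q(u,v)=u$ for $\mu\le u\le v$. Now let $0<v\le\mu$. Take $u$
slightly below $v$, and put $h=q(u,v)\in[u,v]$. Then $q(h,v)=h$, so $h<v$ would be a low
point below $\mu$. Hence $v$ is high, and $\mu_2(s)=\mu$ has both required properties. Two
different thresholds would disagree on any $u<v$ between them.
\qed
\end{proof}

\begin{theorem}\label{thm:sum}
With private locations and $n\ge3$ agents, every deterministic SP mechanism has ratio at
least $\min\{n-2,\frac1{2\alpha}\}$ for the total cost.
\end{theorem}
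\begin{proof}
Assume that the ratio is bounded. Take $n-2$ agents of type $1$ at $\frac12$ and two
agents of type $2$. By symmetry, assume $\mu_2(\frac12)\le\frac12$, and place the latter
two agents at $\frac12$ and $1$. Lemma~\ref{lem:threshold} gives $y_2=\frac12$. If
$y_1\le\frac12+\alpha$, the agent at $1$ pays $\frac12$. Otherwise every agent of type $1$
pays $\alpha$. The solution $\langle\frac12,1\rangle$ has total cost at most $\alpha$.
\qed
\end{proof}

\subsection{Maximum Cost}

For the upper bound we apply a generalized median \cite{Moulin} to each type.

\begin{mechanism}\label{m:half}
Put each $F_j$ at the median of $\frac12$ and the two extreme locations of type $j$ (at
$\frac12$ if there are no agents of that type).
\end{mechanism}

\begin{theorem}
With private locations, Mechanism~\ref{m:half} is SP and has ratio at most
$\max\{2,\frac1{2\alpha}\}$ for the maximum cost.
\end{theorem}
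\begin{proof}
An agent can neither bring her first choice closer nor move her second choice. If
$OPT<\alpha$, each type spans an interval of length at most $2\,OPT$, which contains its
facility. If $OPT\ge\alpha$, it suffices to note that every agent is within $\frac12$ of
her first choice.
\qed
\end{proof}

The proof of Theorem~\ref{thm:sum} uses a crowd to hold $F_1$ in place. A crowd has no
such effect on the maximum cost, so the mechanism may send $F_1$ to the distant agent of
type $2$. By symmetry, it must also be prepared to send $F_2$ to a distant agent of type
$1$. We show that these two requirements cannot both be met.

\begin{theorem}\label{thm:main}
Let locations be private, and let $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] For every preference profile with at least two agents of each type, every
deterministic SP mechanism has ratio at least $\frac1{15\alpha}-\frac23$ for the maximum
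cost.
\item[(b)] For every $n\ge4$, every deterministic SP mechanism for $n$ agents has ratio at
least $\frac17\bigl(\frac1{15\alpha}-\frac23\bigr)$ for the total cost.
\end{enumerate}
\end{theorem}

We first work with four agents. Agents $1,2$ have type $1$, agents $3,4$ have type $2$,
and a profile is written $(z,w;u,v)$. Call a profile \emph{paired} if there are points
$e_1,e_2,t\in[0,1]$ with $|e_1-e_2|\le2\alpha$ such that every agent of type $j$ is at
$e_j$ or at $t$. In a paired profile, the solution $\langle(e_1+3e_2)/4,\,t\rangle$ costs
each agent at most $3\alpha/2$.

\begin{proposition}\label{prop:core}
Let $f$ be a deterministic, SP and unanimous mechanism for these four agents, and let
$\rho\ge\alpha$. If every agent pays at most $\rho$ in every paired profile, then
$\rho\ge\frac1{10}-\alpha$.
\end{proposition}

For the next three lemmas, fix such $f$ and $\rho$, and suppose that
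\begin{equation}\label{eq:small}
\rho+\alpha<\tfrac1{10}.
\end{equation}
Lemma~\ref{lem:threshold} defines $\mu_2(s)$. Exchanging the types, it also defines
$\mu_1(s)$, the threshold for $F_1$ when agents $3$ and $4$ both report $s$. Put
\[
R_j=\{s:\mu_j(s)\le s\},\qquad L_j=\{s:\mu_j(s)\ge s\}.
\]
Then $R_j\cup L_j=[0,1]$. We make no assumption on how the thresholds vary with $s$.

Our hypotheses are invariant under two symmetries. One exchanges the types and the
facilities. The other, \emph{reflection}, replaces $f$ by
\[
(z,w;u,v)\mapsto\langle1,1\rangle-f(1-w,1-z;1-v,1-u).
\]
It replaces $\mu_j(s)$ by $1-\mu_j(1-s)$, and so exchanges the roles of $R_j$ and $L_j$.

The first lemma gives an interval in which the agents of one type can never obtain their
own facility.

\begin{lemma}\label{lem:exclude}
Let $s\in R_2$, $s<u\le s+2\alpha$ and $v>u+\rho$. Then, for all $z,w$,
\[
y_1(z,w;u,v)\notin[s-\alpha,\,u+\alpha).
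\]
\end{lemma}
\begin{proof}
In the paired profile $(s,s;u,v)$, Lemma~\ref{lem:threshold} gives $y_2=u$. Agent $4$ is
farther than $\rho$ from $F_2$, so she uses $F_1$, and $y_1\ge v-\rho+\alpha>u+\alpha$.
Agents $1$ and $2$ therefore pay $u-s+\alpha$. Every point of $[s-\alpha,u+\alpha)$ is at
a smaller distance from $s$. By Proposition~\ref{prop}(i), no joint report of theirs puts
$F_1$ there.
\qed
\end{proof}

The next two lemmas apply this exclusion to both types at once. In the first, the two
distant agents are on opposite sides. In the second, they are on the same side.

\begin{lemma}\label{lem:opposite}
Let $s\in R_2$ and $s'\in L_1$, with $\alpha<s'-s\le2\alpha$ and $s'<1-\rho$. Then
$\mu_2(t)>s$ for every $t\in[0,s-\rho)$.
\end{lemma}
\begin{proof}
Suppose that $\mu_2(t)\le s$ for such a $t$. Keep agent $1$ at $t$ and agent $4$ at $1$,
and abbreviate the profile $(t,w;u,1)$ to $(w,u)$. For $w,u\in(s,s')$,
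Lemma~\ref{lem:exclude} and its image under both symmetries give
\begin{equation}\label{eq:ex}
y_1(w,u)\notin[s-\alpha,\,u+\alpha),\qquad y_2(w,u)\notin(w-\alpha,\,s'+\alpha].
\end{equation}
In particular, $y_1(w,u)\ne u$ and $y_2(w,u)\ne w$. So if agent $2$ or agent $3$ pays at
most $\alpha$ in one of these profiles, she uses her first choice. Choose $x$ with
$s<x<x+\alpha<s'$, and consider four profiles in turn.
\begin{enumerate}
\item At $(x,x)$, agent $2$ can report $t$. Since $\mu_2(t)\le s<x$, this puts $F_2$ at
$x$. So she pays at most $\alpha$, and $|y_1(x,x)-x|\le\alpha$. By \eqref{eq:ex},
$y_1(x,x)=x+\alpha$. Proposition~\ref{prop}(ii) then gives $y_1(x+\alpha,x)=x+\alpha$.
\item At $(x+\alpha,x+\alpha)$, agent $3$ can report $x$, which puts $F_1$ at her
location. So she pays at most $\alpha$, and $y_2\in[x,x+2\alpha]$. By \eqref{eq:ex},
$y_2=x$.
\item At $(x+\alpha,x+\frac\alpha2)$, agent $3$ can report $x+\alpha$. So she pays at most
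$\frac\alpha2$, and $y_2\in[x,x+\alpha]$. By \eqref{eq:ex}, again $y_2=x$.
\item At $(x,x+\frac\alpha2)$, agent $2$ can report $x+\alpha$, which puts $F_2$ at her
location. So she pays at most $\alpha$, and $y_1\in[x-\alpha,x+\alpha]$.
\end{enumerate}
The last interval lies in $[s-\alpha,x+\frac{3\alpha}2)$, which contradicts
\eqref{eq:ex}.
\qed
\end{proof}

\begin{lemma}\label{lem:same}
The interval $I=[1-3\rho-3\alpha,\ 1-\rho-3\alpha]$ is not contained in $R_1\cap R_2$.
\end{lemma}
\begin{proof}
Suppose it is. Keep agents $2$ and $4$ at $1$, and abbreviate $(z,1;u,1)$ to $(z,u)$. Let
$x=1-2\rho-2\alpha$. The profile $(x,x)$ is paired, so some facility is within $\rho$ of
$x$. Exchanging the types if necessary, assume that $p=y_1(x,x)$ satisfies
$|p-x|\le\rho$. Then $p-\alpha\in I$ and $p\le1-\rho-2\alpha$.

Let $z\in[p,p+\frac\alpha4]$. Lemma~\ref{lem:exclude}, applied to each type with
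$s=p-\alpha$, gives
\begin{equation}\label{eq:ex2}
y_1(z,p)\notin[p-2\alpha,\,p+\alpha),\qquad y_2(z,p)\notin[p-2\alpha,\,z+\alpha).
\end{equation}
At $(z,x)$, agent $1$ can report $x$, so she pays at most $z-p<\alpha$. Hence
$|y_1(z,x)-p|\le2(z-p)$. At $(z,p)$, agent $3$ can report $x$, so she pays at most
$\alpha+2(z-p)\le\frac{3\alpha}2$. By \eqref{eq:ex2}, $F_1$ would cost her at least
$2\alpha$. So she uses $F_2$, and \eqref{eq:ex2} yields
\begin{equation}\label{eq:push}
z+\alpha\ \le\ y_2(z,p)\ \le\ p+\alpha+2(z-p).
\end{equation}
In particular, $y_2(p,p)=p+\alpha$.

Now take $z=p+\frac\alpha4$, and consider the paired profile $(z,p)$. By \eqref{eq:push},
$y_2\le p+\frac{3\alpha}2<1-\rho$. So agent $4$ uses $F_1$, and
$y_1\ge1-\rho+\alpha\ge p+3\alpha$. Since also $y_2\ge z+\alpha$, agent $1$ pays at least
$2\alpha$. By reporting $p$ she puts $F_2$ at $p+\alpha$ and pays at most
$\frac{7\alpha}4$, contradicting strategyproofness.
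\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:core}]
By reflection, assume that $\frac12\in R_2$. Call $(s,s')$ a \emph{conflict} if
$\alpha<s'-s\le2\alpha$ and, for some $j$, we have $s\in R_j$ and $s'\in L_{3-j}$.

We first find a conflict with $\frac12\le s<s'<1-\rho$. Suppose there is none. Since
$\alpha\le\rho$, \eqref{eq:small} gives $3\rho+6\alpha<\frac12$, so
$I\subseteq(\frac12+3\alpha,1-\rho)$. Let $e\in I$ and $\lambda=(e-\frac12)/\alpha>3$. The
interval $[\lambda/2,\lambda)$ contains two consecutive integers: it contains $2$ and $3$
if $\lambda\le4$, and it has length more than $2$ otherwise. For either integer $k$, walk
from $\frac12$ to $e$ in $k$ equal steps. Each step has length in $(\alpha,2\alpha]$ and
is not a conflict, so the points visited belong in turn to $R_2,R_1,R_2,\dots$. The two
parities of $k$ give $e\in R_1\cap R_2$. This holds for all $e\in I$, contradicting
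Lemma~\ref{lem:same}.

Take such a conflict. Exchanging the types if necessary, assume that $s\in R_2$ and
$s'\in L_1$; we no longer need $\frac12\in R_2$. Lemma~\ref{lem:opposite} gives
\begin{equation}\label{eq:large}
\mu_2(t)>\tfrac12\qquad\text{for all }t\in[0,\tfrac12-\rho).
\end{equation}
Thus $[0,\frac12-\rho)\subseteq L_2$. By the reflection of Lemma~\ref{lem:same}, some
$e\in[\rho+3\alpha,\,3\rho+3\alpha]$ is not in $L_1\cap L_2$. Put $e'=e+2\alpha$. By
\eqref{eq:small},
\[
e'+\rho\ \le\ 4\rho+5\alpha\ <\ \tfrac12-\rho .
\]
So $e,e'\in L_2$, and therefore $e\in R_1$. Since $e>\rho$, the reflection of
Lemma~\ref{lem:opposite} applies to $e\in R_1$ and $e'\in L_2$. It gives
$\mu_2(t)<e'<\frac12$ for every $t>e'+\rho$. Any $t\in(e'+\rho,\frac12-\rho)$ now
contradicts \eqref{eq:large}. Hence \eqref{eq:small} is false.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider an SP mechanism with finite ratio $r\ge1$. Split each type into two nonempty
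groups, and let the agents of each group report a common location. By
Proposition~\ref{prop}, this defines an SP and unanimous mechanism for four agents.

For (a), every agent pays at most $\rho=\frac32r\alpha$ in every paired profile.
Proposition~\ref{prop:core} gives $\frac32r\alpha\ge\frac1{10}-\alpha$, as required.

For (b), choose the types and the groups so that each group has at least
$\lfloor n/4\rfloor\ge n/7$ agents. A paired profile has optimal total cost at most
$\frac32\alpha n$, so every agent pays at most $\rho=7\cdot\frac32r\alpha$. Apply
Proposition~\ref{prop:core} again.
\qed
\end{proof}

\begin{corollary}
Let the private locations range over $\mathbb R$, let $\alpha>0$, and let there be at
least two agents of each type. No deterministic SP mechanism has a bounded ratio for the
maximum cost or for the total cost.
\end{corollary}
\begin{proof}
Restrict the reports to $[0,D]$ and rescale, so that the penalty becomes $\alpha/D$.
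Theorem~\ref{thm:main}(a) allows facilities outside the interval, and its bound diverges
as $D\to\infty$. For a fixed $n$, the two objectives are within a factor $n$ of each
other.
\qed
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Private Locations and Preferences}\label{sec:rand}

The lower bounds above also hold when both kinds of information are private. We now show
that randomization removes the dependence on $\alpha$, even in this setting.

Both of our mechanisms choose an \emph{anchor} $k$ independently of the reports, and put
her first choice at $x_k$. Let $d_i=|x_i-x_k|$. Agent $i$ is \emph{active} if
$\sigma_i\ne\sigma_k$ or $d_i>\alpha$. The reports that are active determine the location
$y$ of the other facility. If there are none, set $y=x_k$.

The anchor pays $0$, and a truly inactive agent pays $d_i\le\alpha$ whatever $y$ is.
Neither can gain by lying. A truly active agent pays $\beta_i+\ell_i(y)$, where her
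\emph{loss} is $\ell_i(y)=\min\{h_i,|x_i-y|\}$ and
\[
(\beta_i,h_i)=
\begin{cases}
(0,\ d_i+\alpha)&\text{if }\sigma_i\ne\sigma_k,\\
(\alpha,\ d_i-\alpha)&\text{if }\sigma_i=\sigma_k.
\end{cases}
\]
So it suffices to show that she cannot lower her expected loss. If she is the only active
agent, that loss is $0$, and we disregard this case when proving strategyproofness.

The first mechanism modifies the Proportional Mechanism \cite{LSWZ}. The weight of an
active agent does not depend on her type, so she cannot raise it by misreporting her type.

\begin{mechanism}\label{m:prop}
Choose the anchor uniformly at random. Choose an active agent $i$ with probability
proportional to $g_i=d_i+\alpha$, and set $y=x_i$.
\end{mechanism}

\begin{theorem}
With private locations and preferences, Mechanism~\ref{m:prop} is SP in expectation and
$6$-approximate for the total cost.
\end{theorem}
\begin{proof}
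Fix the anchor and an active agent, and drop that agent's index. Let $W>0$ be the weight
of the other active agents, and let $S=\sum_l g_l\,\ell(x_l)$, summed over those agents.
Her truthful expected loss is $\Lambda=S/(W+g)\le h\le g$. Let a misreport have weight
$g'$, with $g'=0$ if it is inactive. If $g'\le g$, her expected loss is at least
$S/(W+g')\ge\Lambda$. If $g'>g$, the reported location $x'$ satisfies $|x'-x|\ge g'-g$, so
\[
g'\ell(x')\ge g'\min\{h,g'-g\}\ge h(g'-g)\ge\Lambda(g'-g).
\]
Her expected loss $(S+g'\ell(x'))/(W+g')$ is again at least $\Lambda$.

For the ratio, fix an optimal solution and the facility each agent uses in it. Let $o_i$
be the distance from agent $i$ to that facility, and let $O_X=\sum_{i\in X}o_i$. Call an
agent \emph{displaced} if that facility is her second choice, and let $K_X$ count the
displaced agents in $X$. Then $OPT=O_N+\alpha K_N$.

Fix the anchor. Let $A$ be the set of agents who use the same optimal facility as she
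does, let $B=N\setminus A$, and let $D=\sum_{i\in A}d_i$. Let $W_A$ and $W_B$ be the total
weights of the active agents in $A$ and $B$. For active $i,l\in B$, put
$\delta=|x_i-x_l|\le o_i+o_l$. Since $g_l\le g_i+\delta$,
\[
g_l\,\ell_i(x_l)\le g_l\min\{g_i,\delta\}\le\min\{g_l,2g_i\}\,\delta\le g_lo_i+2g_io_l.
\]
These terms sum to at most $3W_BO_B$. If the second agent is drawn from $A$, the total
loss of the active agents in $B$ is at most $W_B$. So their expected total loss is $0$ if
$W_B=0$, and otherwise at most
\[
\frac{W_AW_B+3W_BO_B}{W_A+W_B}\le W_A+3O_B .
\]

\textbf{Case 1.} The anchor is not displaced. Then the displaced agents are the agents in
$A$ of the other type and the agents in $B$ of her type. The agents in $A$ pay at most
$D+\alpha K_A$, and $W_A\le2D+\alpha K_A$. Apart from their losses, the agents in $B$ pay
at most $\alpha K_B$. The expected total cost is at most $3D+3O_B+2\alpha K_N$.

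\textbf{Case 2.} The anchor is displaced. Both the cost of $A$ and the weight $W_A$ are at
most $D+\alpha|A|$. Apart from their losses, the agents in $B$ pay at most $\alpha|B|$.
The expected total cost is at most $2D+3O_B+2\alpha n$.

The average of $D$ over the anchors in $A$ is at most $2O_A$, and Case~2 has probability
$K_N/n$. So the expected total cost is at most $6O_N+4\alpha K_N\le6\,OPT$.
\qed
\end{proof}

For the maximum cost, we randomize between the extreme active reports only.

\begin{mechanism}\label{m:ext}
Let agent $1$ be the anchor, and shift coordinates so that $x_1=0$. Let $a\le b$ be the
extreme active reports. Choose $y=a$ or $y=b$ with probabilities proportional to
\[
g^-(a)=\alpha+\max\{-a,0\}\qquad\text{and}\qquad g^+(b)=\alpha+\max\{b,0\}.
\]
\end{mechanism}

\begin{theorem}
With private locations and preferences, Mechanism~\ref{m:ext} is SP in expectation and
$8$-approximate for the maximum cost.
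\end{theorem}
\begin{proof}
Fix an active agent at $x$, so that $h\le|x|+\alpha$. Her expected loss is
\[
\Lambda(a,b)=\frac{g^-(a)\ell(a)+g^+(b)\ell(b)}{g^-(a)+g^+(b)}\le h .
\]
We claim that $\Lambda$ is nondecreasing in $b$ for $b\ge x$. On $b\le0$ the weights are
constant, and this is clear. Let $b\ge\max\{x,0\}$ and $b'=b+\delta$ with $\delta>0$. The
denominator grows by $\delta$. If $\ell(b')=h$, the numerator grows by at least
$\delta h$. Otherwise it grows by
\[
\delta(b-x+\alpha+b')\ge\delta(|x|+\alpha)\ge\delta h.
\]
This proves the claim. Symmetrically, $\Lambda$ is nonincreasing in $a$ for $a\le x$.

Let a misreport change the extremes from $a,b$ to $a',b'$. If $a'\le a$ and $b'\ge b$, she
does not gain, by the claim. Otherwise, by symmetry, assume $b'<b$. Then $x=b$, and
another active agent is at $a$, so $a'\le a$. We have $\ell(b)=0$, $\ell(a')\ge\ell(a)$,
$g^-(a')\ge g^-(a)$ and $g^+(b')\le g^+(b)$. Hence $\Lambda(a',b')\ge\Lambda(a,b)$.

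We turn to the ratio. If $OPT<\alpha/2$, each type spans an interval of length at most
$2\,OPT<\alpha$. The active agents are then exactly those whose type differs from the
anchor's, and everyone pays at most $2\,OPT$.

Let $OPT\ge\alpha/2$, and put $C=2\,OPT+\alpha\le4\,OPT$. Inactive agents pay at most
$\alpha$, so assume that there are active agents and, by symmetry, that $b\ge|a|$. Among
any three agents, two are within $2\,OPT$ of each other. Hence $a\ge-2\,OPT$, and every
active agent is within $2\,OPT$ of $0$ or of $b$. If $y=b$, the maximum cost is therefore
at most $C$. The mechanism chooses $a$ with probability at most $C/(b+\alpha)$, and then
the maximum cost is at most $b+\alpha$. The expectation is at most $2C\le8\,OPT$.
\qed
\end{proof}

\subsection{More Facilities}

With $m$ facilities, the additive model of \cite{CLW} charges a penalty $\alpha_j$ for the
$j$-th choice. Assume that $0=\alpha_1<\alpha_2\le\dots\le\alpha_m\le1$. For large $n$,
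separate medians remain optimal within a factor of $2$.

\begin{theorem}
Let $m\ge2$, and let only the locations be private. Putting each facility at the lower
median of the agents who rank it first is SP and $\frac1{\alpha_2}$-approximate for the
total cost. For every integer $k\ge1$ and every $n\ge(m-1)k+2$, every deterministic SP
mechanism has ratio at least $\min\{k,\frac1{2\alpha_2}\}$ for the total cost.
\end{theorem}
\begin{proof}
The upper bound is proved as in Theorem~\ref{thm:median}. For the lower bound, let exactly
two agents rank $F_m$ first. Put all other agents at $\frac12$, with each other facility
ranked first by at least $k$ of them. Assume that the ratio is bounded.

Besides strategyproofness, the proof of Lemma~\ref{lem:threshold} uses only that $q(u,u)=u$
and that every choice other than the first costs at least $\alpha$. So it applies to $F_m$
with $\alpha=\alpha_2$. By symmetry, we may assume that $y_m=\frac12$ when the two agents
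report $\frac12$ and $1$. In this profile $OPT\le\alpha_2$. If some facility lies to the
right of $\frac12+\alpha_2$, its supporters pay at least $k\alpha_2$ in total. Otherwise
the agent at $1$ pays $\frac12$.
\qed
\end{proof}

\section{Conclusion}

For two facilities in the additive model with private locations and $n\ge4$, the best
deterministic ratio is $\Theta(1/\alpha)$ for both cost objectives. In the worst case,
coordinating the two facilities gains only a constant factor over planning them
separately. Public locations or randomization bring the ratios down to constants.

The exact constants remain open. In particular, we do not know whether
Mechanisms~\ref{m:median} and~\ref{m:half} are exactly optimal. Our lower bounds for
private locations also use the fact that profiles of cost zero must be served exactly. It
would be interesting to know whether they persist for guarantees of the form
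$r\cdot OPT+\varepsilon\alpha$ with a small constant $\varepsilon>0$.

\end{document}
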